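\documentclass[amsthm]{elsart}
\usepackage{yjsco,natbib,amsmath,amssymb,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input: }}
\algrenewcommand\algorithmicensure{\textbf{Output: }}
\def\R{{\mathbb R}} \def\C{{\mathbb C}} \def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}} \def\FF{{\mathbb F}} \def\LL{{\mathcal L}}
\def\hgt{{\rm ht}} \def\Split{{\tt Split}}

\begin{document}
\newtheorem{ex}{Example}[section]

\begin{frontmatter}
\title{\textbf{Deciding Univariate Inequalities and Counting Real Roots
with Asymptotically Half as Many Sign Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\in\R[x]$ have degree at most $l$. We ask how many signs of polynomials in
the coefficients of $f$ must be tested to decide whether $f\ge0$ on $\R$, or to
count the distinct real roots of $f$, when each test may depend on the earlier
answers. The methods of Sturm and Hermite test $l-1$ signs for a generic monic
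$f$. We prove that $\lfloor l/2\rfloor+O(\log l)$ tests suffice for all $f$, and
that $\lfloor l/2\rfloor$ are necessary in the worst case. Only the number of
tests is bounded, not their degrees or the cost of evaluating them. The upper
bound comes from a theorem on arbitrary families of polynomials: for generic
parameter values, the number of tests is at most $\log_2$ of the largest order of
an abelian $2$-subgroup of the Galois group, plus terms logarithmic in the degree
and in the number of parameters. Adaptivity is essential, since a fixed list of
polynomials whose signs determine the number of real roots has at least
$2.228\lfloor l/4\rfloor$ members.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $f=u_lx^l+\cdots+u_0$ be a polynomial whose coefficients are real parameters.
We study three problems.

\textbf{Problem 1.} Decide whether $f\ge0$ on $\R$.

\textbf{Problem 2.} Find the number of distinct real roots of $f$.

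\textbf{Problem 3.} For a system of polynomial equations with $N$ real
parameters, find the number of real solutions whenever the number of complex
solutions is finite.

Each problem can be solved by testing the signs of polynomials in the parameters.
Our question is how many tests are needed.

For a generic monic $f$, the methods of Sturm and Hermite solve Problems 1 and 2
from the signs of $l-1$ subdiscriminants \citep{BPR}. The complete discrimination
system of \citet{YHZ} is built on these polynomials, and \citet{LS} use minors of
Hermite matrices for Problem 3. \citet{Lazard} gave a minimal formula for
Problem 1 in degree four. By a result of \citet{Serre} on trace forms, the
generic count can be lowered to $l-h$, where $h$ is the number of ones in the
binary expansion of $l$. We know of no earlier bound $cl$ with $c<1$ for
Problem 1 or Problem 2.

Counting tests while leaving arithmetic free is the point of view of
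\citet{Rabin}, who showed that an orthant of $\R^m$ requires $m$ tests; see also
\citet{MPR}. \citet{Smale} and \citet{Vassiliev} studied the branching needed to
find complex roots. \citet{Grigoriev} showed that the sign vector of a family of
polynomials can be found with a number of tests logarithmic in the number of
possible vectors. The Br\"ocker--Scheiderer theorem bounds the number of
inequalities of a basic open set by the dimension \citep{ABR}. For Problems 1
and 2, the dimension is already $l$ in the monic case.

Our starting point is the projection operator of \citet{HJX}. It rests on the
fact that the sign of the discriminant gives the number of real roots modulo
four, and it treats the factors of odd and of even multiplicity differently. The
odd factors lead to sign conditions, while the even factors are left to
cylindrical algebraic decomposition. We show that, after suitable blow-ups, the
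even part can again be divided into an odd and an even part, and that
$\lfloor l/2\rfloor$ such divisions exhaust the problem.

It follows that Problem 2 can be solved for every $f$ with
\[
\lfloor l/2\rfloor+3\lceil\log_2(l+2)\rceil
\]
adaptive tests of integer polynomials, and that a similar bound holds for
Problem 1 (Theorem \ref{thm:main}). Both problems need $\lfloor l/2\rfloor$ tests
(Theorem \ref{thm:lower}), so their complexity is $l/2+O(\log l)$. Problem 3 can
be solved with $\delta/2+O(\log(\delta+N))$ tests if finite solution sets have at
most $\delta$ complex points (Theorem \ref{thm:system}). These upper bounds are
consequences of Theorem \ref{thm:generic}, which bounds the number of tests at
generic parameter values in terms of the Galois group. No fixed list of
polynomials achieves the factor $1/2$ for Problem 2 (Theorem \ref{thm:fixed}). We
obtain no bound on the degrees of the test polynomials and make no claim about
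running time.

Several ingredients have precedents. Walls on normal crossings models are used by
\citet{AAB} to study separation of semialgebraic sets. \citet{AB} combine
polynomial approximation with a bound on the number of hypersurfaces through a
point. The simplification of abelian stabilizers by blow-ups is the subject of
\citet{Bergh}. The number $\lfloor l/2\rfloor$ is also the essential dimension of
the symmetric group $S_l$ at the prime $2$ \citep{MR}, but that notion allows
field extensions of odd degree, which are not available to a sign test. The main
new step here is Theorem \ref{thm:split}.

Section \ref{se:2} explains the idea on an example, and Section \ref{se:3}
collects definitions and standard facts. Section \ref{se:4} describes the
blow-ups, and Section \ref{se:5} turns them into sign tests. The three problems
are treated in Section \ref{se:6}. Section \ref{se:7} contains examples.

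\section{Main idea}\label{se:2}

\begin{ex}
Count the real roots of $x^4+ux^2+v$, assuming that its discriminant
$16v(u^2-4v)^2$ is not zero.

The usual answer involves three signs, those of $v$, $u^2-4v$ and $u$. Two tests
are enough if the second may depend on the first.

Step 1. Test $g=v(u^2-4v)$.

Step 2. If $g<0$, test $v$. There are two real roots if $v<0$ and none otherwise.
If $g>0$, test $u$. There are four real roots if $u<0$ and none otherwise.
\end{ex}

In general we resolve the discriminant into smooth hypersurfaces that cross
normally, which we call walls. A loop around a wall permutes the roots. If this
permutation has odd order, the number of real roots is the same on both sides of
the wall. Suppose that the remaining walls can be put into $a$ classes, each
consisting of pairwise disjoint walls. Locally, one test for each class tells us
in which orthant we are. Polynomial approximation makes this global at a
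logarithmic cost.

The difficulty is to make $a$ small. For $x^2-u_1\cdots u_N$, there are $N$ walls
through the origin. Blowing up the intersection of two of them separates them and
creates a wall with trivial permutation, so one class suffices in the end. Here
the discriminant tells us which walls are odd. In general we use homomorphisms
from the local permutation groups onto $\Z/2$. These need not agree on a wall
that passes through several crossings. We glue them by lifting them to integer
linear forms and taking a maximum. The odd walls of the resulting parity form one
class, and removing them halves the largest local $2$-group. An abelian
$2$-subgroup of $S_l$ has order at most $2^{\lfloor l/2\rfloor}$, so
$\lfloor l/2\rfloor$ classes are enough.

\section{Preliminaries}\label{se:3}

Throughout, $F$ is a subfield of $\R$, varieties are reduced and irreducible over
$F$, and $\lambda(s)=\lceil\log_2s\rceil$.

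\begin{defn}
A {\em sign tree} over $F$ is a finite rooted tree whose inner nodes carry
polynomials in $F[u_1,\ldots,u_N]$ and whose leaves carry answers. A point
$u\in\R^N$ moves from a node carrying $p$ to the child given by the sign of
$p(u)$, which is $+$, $0$ or $-$. The {\em depth} is the largest number of tests
on a path.
\end{defn}

Our upper bounds will only use the question whether $p(u)\ge0$. Our lower bounds
allow all three outcomes.

\begin{defn}
Let $V$ be a variety with function field $K$. Let $c$ be a function with values
in $\{0,\ldots,q-1\}$, defined on the real points of a dense open subset of $V$.
A {\em generic tree} for $c$ is a complete binary tree with inner nodes labelled
by elements of $K^*$, with the following property. On some dense open subset of
$V$ all labels are regular and have no zero, and at each real point of this
subset the last $\lambda(q)$ signs on its path give the binary digits of $c$.
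\end{defn}

A generic tree can be made deeper by inserting tests of the constant $1$ at the
root. If $V$ is affine, a label $p/p'$ can be replaced by the polynomial $pp'$.

\begin{defn}
For a finite group $G$, let $2^{a(G)}$ be the largest order of an abelian
$2$-subgroup of $G$.
\end{defn}

\begin{lem}\label{lem:group}
If $G\subseteq S_l$, then $a(G)\le\lfloor l/2\rfloor$.
\end{lem}
\begin{pf}
An abelian $2$-subgroup embeds in the product of the groups it induces on its
orbits. A transitive abelian group is regular, so an orbit of size $2^j$
contributes a factor of order $2^j$. Now sum the inequalities $j\le2^j/2$ over
the orbits.
\end{pf}

\begin{lem}\label{lem:sw}
Let $X$ be a smooth projective variety with function field $K$ and with
$X(\R)\ne\emptyset$.
\begin{enumerate}
\item If $C_0,C_1\subseteq X(\R)$ are disjoint and compact, some $g\in K^*$ is
regular on $X(\R)$, negative on $C_0$ and positive on $C_1$.
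\item Let $D$ be an effective divisor. If the real line bundle $\mathcal O(D)$ is
topologically trivial over a compact set $C\subseteq X(\R)$, some $g\in K^*$ is a
local equation of $D$ at every point of $C$.
\end{enumerate}
\end{lem}
\begin{pf}
Remove from $X$ the zeros of the sum of the squares of the homogeneous
coordinates. This leaves an affine open set $U\supseteq X(\R)$. By the
Stone--Weierstrass theorem and the density of $F$ in $\R$, the ring $F[U]$ is
dense in the continuous functions on $X(\R)$. This gives (1).

For (2), take sections $e_1,\ldots,e_s$ generating $\mathcal O(D)$ on $U$. A
continuous section without zeros on $C$ has the form $\sum\varphi_ie_i$ with
continuous $\varphi_i$. Approximating the $\varphi_i$ gives a nonzero algebraic
section $t$ without zeros on $C$. Let $g$ be the canonical section of
$\mathcal O(D)$ divided by $t$.
\end{pf}

\begin{defn}
A {\em wall system} is a smooth projective variety $X$ with finitely many prime
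divisors $W_i$, the {\em walls}, such that $\sum W_i$ has simple normal crossings
and each $W_J=\bigcap_{i\in J}W_i$ is empty or irreducible. A set $J$ with
$W_J\ne\emptyset$ is a {\em face}.
\end{defn}

\begin{lem}\label{lem:walls}
\begin{enumerate}
\item For every variety $V$ there is a wall system in which the complement of the
walls is isomorphic to a dense open subset of $V$.
\item If two walls $W_i,W_j$ meet, the blow-up of $W_i\cap W_j$ is a wall system
whose walls are the strict transforms of the old walls and the exceptional
divisor $E$. In it, $W_i$ and $W_j$ are disjoint, disjoint walls stay disjoint,
and a third wall meets $E$ only if it met $W_i\cap W_j$.
\end{enumerate}
\end{lem}
\begin{pf}
(1) Resolution of singularities \citep{Hironaka} gives everything except the
irreducibility of the $W_J$. To obtain it, blow up the irreducible components of
the intersections of walls in order of increasing dimension. This is barycentric
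subdivision \citep{KKMS}. The new walls correspond to those components. They meet
only if the components form a chain, and the intersection then has irreducible
fibres over the smallest member of the chain.

(2) Each nonempty intersection of new walls is a copy of an old intersection, a
blow-up of one, or a $\mathbb P^1$-bundle over one. The other assertions are read
off from the two standard charts.
\end{pf}

In the next lemma, and wherever it is used, we identify $\{+1,-1\}$ with $\FF_2$.

\begin{lem}\label{lem:corner}
Given finitely many nonzero polynomials in $\R[t_1,\ldots,t_m]$, one can choose a
point $t(\varepsilon)$ in each open orthant $\varepsilon\in\{\pm1\}^m$,
arbitrarily close to $0$, so that the sign of each polynomial at $t(\varepsilon)$
is the sign of one of its terms, independent of $\varepsilon$. In particular, the
sign vector is an affine function of $\varepsilon\in\FF_2^m$.
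\end{lem}
\begin{pf}
Put $t_i=\varepsilon_i\eta^{M^i}$, where $M$ exceeds all the degrees. Different
monomials give different powers of $\eta$, and the lowest power dominates for
small $\eta>0$.
\end{pf}

\section{Splitting the walls by parity}\label{se:4}

\subsection{Notations}

Let $K$ be the function field of a variety, and let $P\in K[x]$ be monic and
squarefree with Galois group $G$. A wall system $X$ with function field $K$ is
{\em adapted} to $P$ if, outside the walls, the coefficients of $P$ are regular
and its discriminant has no zero. Adapted systems exist by Lemma
\ref{lem:walls}(1), and the blow-ups of Lemma \ref{lem:walls}(2) preserve
adaptedness.

Let $z\in X(\C)$, and choose algebraic local coordinates $y$ in which each wall
$W_i$ through $z$ is $y_i=0$. After rescaling $x$ by a monomial, $P$ has regular
coefficients at $z$ and its discriminant is a monomial times a unit. The
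Abhyankar--Jung theorem (see \citealp{PR}) says that the roots of such a
polynomial are convergent power series in the $y_i^{1/e}$ for some $e$. A loop
around $W_i$ multiplies $y_i^{1/e}$ by $\zeta=\exp(2\pi\sqrt{-1}/e)$ and induces
a permutation $\gamma_i$ of the roots, the {\em monodromy} of $W_i$. The
$\gamma_i$ commute and generate a group isomorphic to a subgroup of $G$.

\begin{defn}
For a face $J$ and a point $z\in W_J(\C)$, put
\[
\Lambda_J=\Big\{n\in\Z^J\ \Big|\ \prod_{i\in J}\gamma_i^{n_i}\text{ has odd order}\Big\},
\qquad \Gamma_J=\Z^J/\Lambda_J .
\]
The class in $\Gamma_J$ of the $i$-th unit vector is written $[i]$.
\end{defn}

\begin{lem}\label{lem:gamma}
The lattice $\Lambda_J$ does not depend on $z$. The group $\Gamma_J$ is a
$2$-group of order at most $2^{a(G)}$. If $T\subseteq J$, then $\Gamma_T$ is the
subgroup of $\Gamma_J$ generated by the $[i]$ with $i\in T$.
\end{lem}
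\begin{pf}
Nearby points of $W_J(\C)$ use the same loops, so $\Lambda_J$ is constant on each
connected component. Since $W_J$ is irreducible over $F$, the automorphisms of
$\C$ over $F$ permute these components transitively. Applying such an
automorphism to the series of the roots at $z$ gives the series at the conjugate
point and replaces $\zeta$ by another primitive $e$-th root of unity. This raises
all $\gamma_i$ to one power prime to $e$, which does not change $\Lambda_J$.

The group $\Gamma_J$ is isomorphic to the Sylow $2$-subgroup of the abelian group
$\langle\gamma_i\mid i\in J\rangle$. Finally, computing $\Lambda_T$ at a point of
$W_J(\C)$ gives $\Lambda_T=\Lambda_J\cap\Z^T$.
\end{pf}

We shall keep a set $S$ of {\em active} walls and blow up only intersections of
two active walls. The exceptional divisor is then declared active. Strict
transforms keep the name and status of the old wall.

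\begin{defn}
The {\em height} $\hgt(S)$ is the maximum of $\log_2|\Gamma_J|$ over the faces
$J\subseteq S$. A face $J\subseteq S$ is {\em heavy} if it attains the maximum,
and {\em light} otherwise. An integer linear form $L$ in the variables $n_i$
$(i\in S)$ is {\em admissible} for a heavy face $J$ if the restriction of $L$ to
$\Z^J$, reduced modulo $2$, is induced by a surjection $\Gamma_J\to\Z/2$.
\end{defn}

Let $(X',S')$ be obtained from $(X,S)$ by such blow-ups. To each $b\in S'$ we
attach a vector $v_b\in\Z_{\ge0}^S$. The walls of $S$ receive the unit vectors,
and the exceptional divisor over $W_b\cap W_{b'}$ receives $v_b+v_{b'}$.

\begin{lem}\label{lem:pull}
For every face $J'\subseteq S'$ there is a face $J\subseteq S$ such that
$v_b\in\Z^J$ for all $b\in J'$, and $\Gamma_{J'}$ is isomorphic to the subgroup
of $\Gamma_J$ generated by the classes of these $v_b$.
\end{lem}
\begin{pf}
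By induction on the number of blow-ups, the pullback of $W_i$ has multiplicity
$v_{b,i}$ along the active wall $W_b$ if $i\in S$, and multiplicity $0$ if
$i\notin S$. Take $z'\in W_{J'}(\C)$, and let $J$ be the set of active walls
through its image in $X$. For $b\in J'$, the vector $v_b$ is supported in $J$,
and a small loop around $W_b$ winds $v_{b,i}$ times around $W_i$. Hence
$\gamma_b=\prod_{i\in J}\gamma_i^{v_{b,i}}$.
\end{pf}

\subsection{Algorithm}

Each pass of the following procedure removes one class of disjoint walls from
$S$. In each pass, the vectors $v_b$ refer to the wall system at the start of
that pass.

\medskip
\noindent\textbf{Algorithm} \Split
\begin{algorithmic}[1]
\Require{A wall system adapted to $P$, and $a=a(G)$.}
\Ensure{An adapted wall system and divisors $D_1,\ldots,D_a$.}
\State $S:=$ the set of all walls;\quad $D_1:=\cdots:=D_a:=\emptyset$;
\For{$r$ from $a$ downto $1$}
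\If{$\hgt(S)=r$}
\State $\LL:=$ the set of forms of Lemma \ref{lem:glue};\quad $\Phi:=\max_{L\in\LL}L$;
\State apply Lemma \ref{lem:euclid} to $L-L'$ for all $L,L'\in\LL$;
\While{two active walls with odd values of $\Phi(v_b)$ meet}
\State blow up their intersection;
\EndWhile
\State $D_r:=$ the union of the active walls with $\Phi(v_b)$ odd;
\State remove these walls from $S$;
\EndIf
\EndFor
\end{algorithmic}

\subsection{The correctness of Algorithm \Split}

The first lemma glues the local parities.

\begin{lem}\label{lem:glue}
Suppose that $\hgt(S)\ge1$. There is a finite nonempty set $\LL$ of integer
linear forms such that every heavy face $J$ satisfies the following condition.
\begin{quote}
$(*)_J$\quad At every $n\in\R_{\ge0}^J$, the maximum of the forms is attained by
a form that is admissible for $J$.
\end{quote}
\end{lem}
\begin{pf}
For each light face $T$ we construct a finite nonempty set $\LL_T$ of forms that
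do not involve the variables $n_i$ $(i\in T)$ and that satisfy $(*)_J$ for all
heavy $J\supseteq T$. The empty face is light, so $\LL=\LL_\emptyset$ will prove
the lemma. We use descending induction on $T$. If $T$ is maximal among the faces
contained in $S$, no heavy face contains it, and we take $\LL_T=\{0\}$.

Otherwise, consider each $i\in S\setminus T$ for which $T'=T\cup\{i\}$ is a face,
and define a set $\LL_{T,i}$ as follows. If $T'$ is light, put
$\LL_{T,i}=\LL_{T'}$. If $T'$ is heavy, then $\Gamma_{T'}/\Gamma_T$ is a
nontrivial $2$-group, so there is a surjection $\psi:\Gamma_{T'}\to\Z/2$ that
vanishes on $\Gamma_T$. Every face $J$ with $T'\subseteq J\subseteq S$ has
$\Gamma_J=\Gamma_{T'}$, by Lemma \ref{lem:gamma} and the maximality of
$|\Gamma_{T'}|$. Thus $\psi([j])\in\{0,1\}$ is defined for each $j\in S$ such
that $T'\cup\{j\}$ is a face. Let $\LL_{T,i}$ consist of the single form
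$\sum_j\psi([j])n_j$, the sum being over these $j$. This form is admissible for
all heavy $J\supseteq T'$. In both cases, $\LL_{T,i}$ satisfies $(*)_J$ for all
heavy $J\supseteq T'$ and does not involve the variables indexed by $T$.

Choose an integer $M$ larger than the sum of the absolute values of the
coefficients of any form in any $\LL_{T,i}$, and put
\[
\LL_T=\bigcup_i\{L+2Mn_i\mid L\in\LL_{T,i}\}.
\]
Adding $2Mn_i$ does not affect admissibility. Let $J\supseteq T$ be heavy, let
$n\in\R_{\ge0}^J$, and put $\mu=\max_{j\in J\setminus T}n_j$. It is enough to
show that the maximum of $\LL_T$ at $n$ is attained with an index
$i\in J\setminus T$, because $(*)_J$ holds for $\LL_{T,i}$.

If $\mu=0$, all the forms vanish at $n$ and any such index will do. If $\mu>0$,
then $|L(n)|<M\mu$ for every $L$ in every $\LL_{T,i}$. An index $i\notin J$ has
$n_i=0$ and gives values below $M\mu$. An index $i\in J\setminus T$ with
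$n_i=\mu$ gives values above $M\mu$. This completes the induction.
\end{pf}

The second lemma is the usual principalization of a monomial ideal with two
generators; compare \citet{Goward}.

\begin{lem}\label{lem:euclid}
Let $L$ be an integer linear form. After finitely many blow-ups of intersections
of two active walls, no two active walls with $L(v_b)>0>L(v_{b'})$ meet. Further
blow-ups of this kind preserve this property.
\end{lem}
\begin{pf}
Call a pair of meeting active walls with $L(v_b)>0>L(v_{b'})$ a conflict, of size
$L(v_b)-L(v_{b'})$. Blow up the intersection of any two meeting active walls
$b,b'$, named so that $L(v_b)\ge L(v_{b'})$. Suppose that the exceptional wall is
in conflict with a wall $c$. If $L(v_b+v_{b'})>0$, then $L(v_b)>0$, and $(b,c)$
was a conflict before the blow-up, by Lemma \ref{lem:walls}(2). If
$L(v_b+v_{b'})<0$, then $(c,b')$ was a conflict. This proves the last assertion.

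If $(b,b')$ is itself a conflict, then $L(v_{b'})<L(v_b+v_{b'})<L(v_b)$. So each
new conflict is strictly smaller than an old one, and $(b,b')$ disappears. Always
blowing up a largest conflict therefore lowers either the largest size or the
number of conflicts of that size. Hence the process stops.
\end{pf}

\begin{thm}\label{thm:split}
Let $P\in K[x]$ be monic and squarefree with Galois group $G$, and let $a=a(G)$.
Algorithm \Split\ produces an adapted wall system and divisors $D_1,\ldots,D_a$,
possibly empty and without common components, such that
\begin{enumerate}
\item each $D_r$ is a union of pairwise disjoint walls;
\item every wall not contained in $D_1\cup\cdots\cup D_a$ has monodromy of odd
order.
\end{enumerate}
\end{thm}
\begin{pf}
We show that $\hgt(S)\le r$ at the start of pass $r$, and that $\hgt(S)=0$ at the
end. Initially $\hgt(S)\le a$ by Lemma \ref{lem:gamma}. Consider a pass with
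$\hgt(S)=r\ge1$.

From line 5 onwards, the following holds for each active face $J'$:
\begin{equation}\label{eq:lin}
\text{if $L\in\LL$ attains $\Phi$ at $\sum_{b\in J'}v_b$, then
$L(v_b)=\Phi(v_b)$ for all $b\in J'$.}
\end{equation}
Indeed, for $L'\in\LL$, the numbers $(L-L')(v_b)$ with $b\in J'$ have a
nonnegative sum, and no two of them have opposite signs. So they are all
nonnegative.

Call an active wall odd or even according to the parity of $\Phi(v_b)$. By
\eqref{eq:lin}, $\Phi(v_b+v_{b'})=\Phi(v_b)+\Phi(v_{b'})$ for meeting walls.
Thus each blow-up in line 7 creates an even wall and lowers the number of meeting
pairs of odd walls. The loop stops, and the walls of $D_r$ are disjoint. They
stay disjoint in later passes, which proves (1).

Now let $J'$ be a face consisting of even walls, and take $J$ as in Lemma
\ref{lem:pull}. If $J$ is light, then $|\Gamma_{J'}|\le|\Gamma_J|\le2^{r-1}$. If
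$J$ is heavy, Lemma \ref{lem:glue} gives a form $L$, admissible for $J$, that
attains $\Phi$ at $\sum_{b\in J'}v_b$. By \eqref{eq:lin}, each $L(v_b)$ with
$b\in J'$ is even. So the classes of these $v_b$ lie in the kernel of a
surjection $\Gamma_J\to\Z/2$, and again $|\Gamma_{J'}|\le2^{r-1}$. Hence the
height is at most $r-1$ after the pass.

At the end $\Gamma_{\{b\}}=0$ for every active wall $b$, which is (2).
\end{pf}

\section{Counting real roots at generic parameter values}\label{se:5}

Let $P=P_1\cdots P_s$ with monic $P_j\in K[x]$. At a real point $z$ outside the
walls of an adapted system, let $\nu(z)$ be the list of the numbers of real roots
of $P_1(z,x),\ldots,P_s(z,x)$. The function $\nu$ is locally constant.

\begin{lem}\label{lem:odd}
In the situation of Theorem \ref{thm:split}, $\nu$ extends to a locally constant
function on $X(\R)\setminus(D_1\cup\cdots\cup D_a)$.
\end{lem}
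\begin{pf}
Near a point of this set, the walls cut a small ball into orthants, and all these
walls have monodromy of odd order. It suffices to compare two adjacent orthants.
Take a real analytic arc with parameter $t$ that crosses their common wall
transversally at $t=0$, at a point on no other wall. Along the arc, the roots of
each $P_j$ are convergent Laurent series in $\tau$, where $t=\tau^e$ and $e$ is
the order of the monodromy. A series with real coefficients is real for all small
real $\tau\ne0$. Any other series is nonreal for all small real $\tau\ne0$. Since
$e$ is odd, the two signs of $\tau$ give the two sides of the wall.
\end{pf}

\begin{thm}\label{thm:generic}
Let $V$ be a variety of dimension $N$ with function field $K$. Let
$P=P_1\cdots P_s\in K[x]$ be a squarefree product of monic polynomials, with
Galois group $G$. Then every function $c$ of $\nu$ with values in
$\{0,\ldots,q-1\}$ has a generic tree of depth
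\[
a(G)+\lambda(N+1)+\lambda(q).
\]
\end{thm}
\begin{pf}
The statement is birational, so we work on the wall system $X$ of Theorem
\ref{thm:split}. If $X(\R)$ is empty, there is nothing to prove. Otherwise it is
a compact manifold of dimension $N$. The tree has three parts.

Step 1. Triangulate $X(\R)$. For $0\le j\le N$, let $U_j$ be the union of the
open stars, in the barycentric subdivision, of the barycentres of the
$j$-simplices. The sets $U_0,\ldots,U_N$ cover $X(\R)$. Each is a disjoint union
of contractible open sets, so every real line bundle is trivial on it.

Suppose that the input is known to lie in a compact set $C$ covered by some of
the $U_j$. Divide these into two halves, with unions $U'$ and $U''$. Lemma
\ref{lem:sw}(1) gives a function $g$ that is negative on $C\setminus U'$ and
positive on $C\setminus U''$. Then $C\cap\{g\ge0\}\subseteq U'$ and
$C\cap\{g\le0\}\subseteq U''$, and both sets are compact. Starting from
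$C=X(\R)$, after $\lambda(N+1)$ such tests we know a compact set $C$ that
contains the input and lies in a single $U_j$.

Step 2. By Lemma \ref{lem:sw}(2), each $D_r$ has a local equation $g_r\in K^*$
valid at all points of $C$. Test $g_1,\ldots,g_a$, and let
$\varepsilon_1,\ldots,\varepsilon_a$ be their signs. The input lies in the
compact set
\[
C_\varepsilon=\{z\in C\mid\varepsilon_rg_r(z)\ge0\text{ for all }r\}.
\]

Step 3. Let $z\in C_\varepsilon$. At most one wall of each $D_r$ passes through
$z$, and the walls cross normally. So the $g_r$ that vanish at $z$ are part of a
coordinate system. For a small ball $B$ about $z$ in these coordinates, the set
\[
\{y\in B\mid\varepsilon_rg_r(y)>0\text{ for all }r\}
\]
is nonempty, connected and disjoint from all the $D_r$. By Lemma \ref{lem:odd},
$c$ is constant on it. Call this constant $c_\varepsilon(z)$. If
$z'\in C_\varepsilon\cap B$, the corresponding set for a small ball about $z'$ is
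contained in the one for $z$. Therefore $c_\varepsilon$ is locally constant on
$C_\varepsilon$. It agrees with $c$ at the points outside the walls.

For each binary digit, the subsets of $C_\varepsilon$ where this digit of
$c_\varepsilon$ is $0$ and where it is $1$ are thus disjoint and compact. By
Lemma \ref{lem:sw}(1), one test gives the digit. This takes $\lambda(q)$ tests in
all.
\end{pf}

\section{Solving Problems 1, 2 and 3}\label{se:6}

\subsection{Upper bounds}

We first remove the restriction to generic points.

\begin{lem}\label{lem:all}
Let $c:\R^N\to\{0,\ldots,q-1\}$. Suppose that the restriction of $c$ to every
closed subvariety of affine $N$-space over $F$ has a generic tree of depth $h$.
Then a sign tree over $F$ of depth $h+\lambda(N+1)$ computes $c$ on all of
$\R^N$.
\end{lem}
\begin{pf}
We construct Zariski closed sets $V_N\supseteq\cdots\supseteq V_0\supseteq
V_{-1}=\emptyset$, with $V_N$ the whole space and $\dim V_j\le j$, and trees of
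depth $h$ that are correct at the real points of $V_j\setminus V_{j-1}$.

Let $Y_1,\ldots,Y_s$ be the irreducible components of $V_j$. For each $Y_i$ take
a generic tree, valid on a dense open set $Y_i^\circ$, with a polynomial label
$p_{i,w}$ at each node $w$. Choose a polynomial $\varphi_i$ that vanishes on the
other components but not identically on $Y_i$. Label the node $w$ of a new tree
by $\sum_i\varphi_i^2p_{i,w}$. On $Y_i^\circ\cap\{\varphi_i\ne0\}$ this label has
the sign of $p_{i,w}$, so the last $\lambda(q)$ tests give the digits of $c$. Let
$V_{j-1}$ be the union of the sets $Y_i\setminus Y_i^\circ$ and
$Y_i\cap\{\varphi_i=0\}$. Its dimension is at most $j-1$.

Membership of a real point in $V_j$ is decided by one test, of minus a sum of
squares. Binary search finds the $j$ with $u\in V_j\setminus V_{j-1}$ in
$\lambda(N+1)$ tests. Then we use the tree for $V_j$.
\end{pf}

The {\em root classification} of $f$ consists of the multiplicities of its real
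roots and the multiplicities of its pairs of nonreal roots, as two unordered
lists. The zero polynomial forms a class of its own and has infinitely many
roots.

\begin{thm}\label{thm:main}
For every $l\ge1$ there are sign trees with integer coefficients which, for all
$f\in\R[x]$ of degree at most $l$,
\begin{enumerate}
\item decide whether $f\ge0$ on $\R$, in depth
$\lfloor l/2\rfloor+2\lambda(l+2)+2$;
\item find the number of distinct real roots, in depth
$\lfloor l/2\rfloor+3\lambda(l+2)$;
\item find the root classification, in depth $\lfloor l/2\rfloor+O(\sqrt l)$.
\end{enumerate}
\end{thm}
\begin{pf}
Take $F=\Q$ and $N=l+1$. Let $c$ be a function of the root classification with at
most $q$ values. Let $V$ be a closed subvariety of the coefficient space, with
function field $K$, and let $f_V\in K[x]$ be the restriction of $f$.

If $f_V=0$, then $c$ is constant on $V$. Otherwise, write $f_V$ as a constant
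times $\prod_jP_j^j$, where the $P_j$ are monic and $P=\prod_jP_j$ is squarefree.
On a dense open subset of $V$, this specializes to the squarefree decomposition
of $f$, so $c$ is a function of $\nu$ there. Since $\deg P\le l$, Lemma
\ref{lem:group} and Theorem \ref{thm:generic} give a generic tree of depth
$\lfloor l/2\rfloor+\lambda(l+2)+\lambda(q)$. By Lemma \ref{lem:all}, $c$ is
computed everywhere in depth
\[
\lfloor l/2\rfloor+2\lambda(l+2)+\lambda(q).
\]
Clearing denominators makes the coefficients integers.

For (2), take $q=l+2$. For (3), the classes are given by pairs of partitions of
integers at most $l$, so $\log q=O(\sqrt l)$. For (1), take $q=2$ and decide
whether $f$ changes sign on $\R$, that is, whether it has a real root of odd
multiplicity. If it does not change sign, then $f\ge0$ if and only if
$f(0)+f(1)+\cdots+f(l)\ge0$. This is one more test.
\end{pf}

\begin{rem}
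The correctness of a given tree is a first-order sentence. Hence the trees of
Theorem \ref{thm:main} are correct over every real closed field, and they can in
principle be found by enumeration. By substitution, the same bounds hold when the
coefficients of $f$ are polynomials in any number of other variables, as they are
in a projection step of \citet{HJX}.
\end{rem}

\begin{thm}\label{thm:system}
Consider a system of polynomial equations over $F$ with $N$ parameters and any
number of unknowns. Suppose that, for every complex parameter value, the complex
solution set is infinite or has at most $\delta$ points. Then a sign tree over
$F$ of depth
\[
\lfloor\delta/2\rfloor+2\lambda(N+1)+\lambda(\delta+2)
\]
decides, for every real parameter value, whether the complex solution set is
finite, and if so finds the number of distinct real solutions.
\end{thm}
\begin{pf}
Let $V$ be a closed subvariety of the parameter space, with function field $K$.
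If the solution scheme over $K$ is empty or has positive dimension, the answer is
constant on a dense open subset of $V$. Otherwise, a separating linear form
identifies its reduced coordinate ring with $K[x]/(P)$, where $P$ is monic and
squarefree. This identification extends over a dense open subset of $V$. There
the real and the complex solutions correspond to the real and the complex roots
of $P$. In particular, $\deg P\le\delta$. Apply Lemma \ref{lem:group}, Theorem
\ref{thm:generic} and Lemma \ref{lem:all} with $q=\delta+2$.
\end{pf}

\subsection{Lower bounds}

The first bound is an instance of the orthant bound of \citet{Rabin}.

\begin{thm}\label{thm:lower}
Every sign tree over $\R$ that solves Problem 1 or Problem 2 for all monic
squarefree polynomials of degree at most $l$ has depth at least
$\lfloor l/2\rfloor$.
\end{thm}
\begin{pf}
Let $m=\lfloor l/2\rfloor$ and $f_t=\prod_{i=1}^m((x-i)^2+t_i)$. For small
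nonzero $t_i$, this polynomial is squarefree. It is positive if all $t_i>0$, and
it has a simple real root otherwise. Substitute $f_t$ into the tests and apply
Lemma \ref{lem:corner} to those that do not vanish identically. Each test on the
path of the positive orthant imposes at most one linear condition on
$\varepsilon\in\FF_2^m$. If there were fewer than $m$ of them, another orthant
would follow the same path and receive a wrong answer.
\end{pf}

The second bound shows that Theorem \ref{thm:main}(2) cannot be obtained by
replacing the subdiscriminants with a better list.

\begin{thm}\label{thm:fixed}
Suppose that the signs of polynomials $p_1,\ldots,p_s$ in the coefficients
determine the number of real roots of every monic squarefree polynomial of degree
$l\ge4$. Then
\[
s\ge\big(3-\log_2(1+2^{-1/2})\big)\lfloor l/4\rfloor>2.228\lfloor l/4\rfloor .
\]
\end{thm}
\begin{pf}
Let $r=\lfloor l/4\rfloor$, and consider
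\[
\prod_{j=1}^r\Big(\big((x-j)^2-t_j\big)^2-t_j^2w_j\Big)\cdot\prod_{i=1}^{l-4r}(x+i).
\]
Fix $w$ with all $w_j\ne0,1$, and put $A(w)=\{j\mid0<w_j<1\}$ and
$B(w)=\{j\mid w_j>1\}$. The roots of the $j$-th factor satisfy
$(x-j)^2=t_j(1\pm\sqrt{w_j})$. So, for small $t$ in the orthant $\varepsilon$,
the polynomial is squarefree and its number of real roots is
\[
\nu_w(\varepsilon)=l-4r+2|B(w)|+\sum_{j\in A(w)}(2+2\varepsilon_j).
\]

Substitute this family into the $p_i$. We may discard those that vanish
identically. Let $c_i(w)t^{\alpha_i}$ be the term of $p_i$, as a polynomial in
$t$, that is selected in the proof of Lemma \ref{lem:corner}. We use only points
$w$ at which no $c_i$ vanishes. The sign vector is then
$\sigma(w)+\alpha(\varepsilon)\in\FF_2^s$, where $\sigma(w)$ lists the signs of
the $c_i(w)$ and $\alpha:\FF_2^r\to\FF_2^s$ is a linear map independent of $w$.
For $w\in(0,1)^r$, only the positive orthant gives $l$ real roots. Hence $\alpha$
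is injective.

Let $\bar\sigma(w)$ be the class of $\sigma(w)$ in
$\FF_2^s/{\rm im}\,\alpha\cong\FF_2^{s-r}$. If $\bar\sigma(w)=\bar\sigma(w')$,
then $\nu_w$ and $\nu_{w'}$ differ by a translation of $\FF_2^r$. They therefore
depend on the same variables and have the same minimum. Thus $\bar\sigma(w)$
determines $A(w)$ and $|B(w)|$.

Identify subsets of $\{1,\ldots,r\}$ with vectors in $\{0,1\}^r$. For each
$e\in\{0,1\}^r$, apply Lemma \ref{lem:corner} to the $c_i$ at the point $w=e$.
The orthants at $e$ are indexed by $A=A(w)\in\FF_2^r$, and $B(w)=e\setminus A$.
We obtain an affine map $\phi_e:\FF_2^r\to\FF_2^{s-r}$, $A\mapsto\bar\sigma(w)$.
By the previous paragraph, $\phi_e(A)=\phi_{e'}(A')$ implies $A=A'$ and
$|e\setminus A|=|e'\setminus A|$. In particular, the image $Q_e$ of $\phi_e$ has
$2^r$ points, and $|Q_e\cap Q_{e'}|=|T|$, where
$T=\{A\mid\phi_e(A)=\phi_{e'}(A)\}$.

Suppose that $e$ and $e'$ differ in $d$ places and that $T\ne\emptyset$. Then $T$
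is an affine subspace on which the real sum $\sum_j(e_j-e'_j)(-1)^{A_j}$ is
constant. After choosing an origin in $T$, each of its $d$ nonzero terms is, up
to sign, a character of $T$. Characters are linearly independent, so each
nontrivial character that occurs must occur at least twice. These $d$ coordinates
thus have rank at most $d/2$ on $T$, and $|T|\le2^{r-d/2}$. The Cauchy--Schwarz
inequality now gives
\[
2^{s-r}\ge\Big|\bigcup_eQ_e\Big|
\ge\frac{(\sum_e|Q_e|)^2}{\sum_{e,e'}|Q_e\cap Q_{e'}|}
\ge\frac{16^r}{4^r(1+2^{-1/2})^r}.
\]
Taking logarithms completes the proof.
\end{pf}

\section{Examples}\label{se:7}

\begin{ex}
We follow Algorithm \Split\ for $P=x^4-u_1u_2$ near the origin. The walls
$W_i=\{u_i=0\}$ have the same monodromy $\gamma$, of order four. Every nonempty
face is heavy, with group $\Z/4$. With $M=3$, Lemma \ref{lem:glue} gives
\[
\Phi(n)=\max(7n_1+n_2,\ n_1+7n_2).
\]
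The difference of the two forms has opposite signs on $W_1$ and $W_2$, so the
origin is blown up. The exceptional wall $E$ has $\Phi(1,1)=8$ and monodromy
$\gamma^2$. The first pass removes $D_2=W_1\cup W_2$, which is now a disjoint
union, and the second removes $D_1=E$.

The discriminant $-256u_1^3u_2^3$ vanishes to even order along $E$, so it does
not supply the second parity. In this example the single test $u_1u_2$ already
counts the real roots. The bound of Theorem \ref{thm:generic} is therefore not
attained by every family.
\end{ex}

\begin{ex}
The table compares the bounds for Problem 2. The upper bound of Theorem
\ref{thm:main}(2) is below $l-1$ for all $l\ge39$. In the last two rows it is
also below the length of every fixed list.
\begin{center}
\begin{tabular}{lllll}
\hline
$l$ & subdiscriminants & fixed list, & sign tree, & sign tree,\\
    & (generic monic $f$) & at least & at most & at least\\
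\hline
$62$   & 61   & 34   & 49   & 31\\
$254$  & 253  & 141  & 151  & 127\\
$1022$ & 1021 & 569  & 541  & 511\\
$4094$ & 4093 & 2280 & 2083 & 2047\\
\hline
\end{tabular}
\end{center}
\end{ex}

We do not know whether the logarithmic term in Theorem \ref{thm:main} can be
removed, or whether $l/2+o(l)$ tests can be achieved with polynomially many
arithmetic operations.

\begin{thebibliography}{99}

\bibitem[Acquistapace et al.(1999)]{AAB}
Acquistapace, F., Andradas, C., Broglia, F., 1999. Separation of semialgebraic
sets. J. Amer. Math. Soc. 12, 703--728.

\bibitem[Andradas et al.(1996)]{ABR}
Andradas, C., Br\"ocker, L., Ruiz, J.M., 1996. Constructible Sets in Real
Geometry. Springer.

\bibitem[Averkov and Br\"ocker(2012)]{AB}
Averkov, G., Br\"ocker, L., 2012. Minimal polynomial descriptions of polyhedra
and special semialgebraic sets. Adv. Geom. 12, 447--459. arXiv:1002.0921.

\bibitem[Basu et al.(2006)]{BPR}
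Basu, S., Pollack, R., Roy, M.-F., 2006. Algorithms in Real Algebraic Geometry,
2nd ed. Springer.

\bibitem[Bergh(2017)]{Bergh}
Bergh, D., 2017. Functorial destackification of tame stacks with abelian
stabilisers. Compos. Math. 153, 1257--1315.

\bibitem[Goward(2005)]{Goward}
Goward, R.A., 2005. A simple algorithm for principalization of monomial ideals.
Trans. Amer. Math. Soc. 357, 4805--4812.

\bibitem[Grigoriev(2000)]{Grigoriev}
Grigoriev, D., 2000. Topological complexity of the range searching.
J. Complexity 16, 50--53.

\bibitem[Han et al.(2016)]{HJX}
Han, J., Jin, Z., Xia, B., 2016. Proving inequalities and solving global
optimization problems via simplified CAD projection. J. Symbolic Comput. 72,
206--230. arXiv:1205.1223.

\bibitem[Hironaka(1964)]{Hironaka}
Hironaka, H., 1964. Resolution of singularities of an algebraic variety over a
field of characteristic zero. Ann. of Math. 79, 109--326.

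\bibitem[Kempf et al.(1973)]{KKMS}
Kempf, G., Knudsen, F., Mumford, D., Saint-Donat, B., 1973. Toroidal
Embeddings I. Lecture Notes in Math. 339, Springer.

\bibitem[Lazard(1988)]{Lazard}
Lazard, D., 1988. Quantifier elimination: optimal solution for two classical
examples. J. Symbolic Comput. 5, 261--266.

\bibitem[Le and Safey El Din(2022)]{LS}
Le, H.P., Safey El Din, M., 2022. Solving parametric systems of polynomial
equations over the reals through Hermite matrices. J. Symbolic Comput. 112,
25--61.

\bibitem[Meyer and Reichstein(2009)]{MR}
Meyer, A., Reichstein, Z., 2009. The essential dimension of the normalizer of a
maximal torus in the projective linear group. Algebra Number Theory 3, 467--487.

\bibitem[Monta\~na et al.(1994)]{MPR}
Monta\~na, J.L., Pardo, L.M., Recio, T., 1994. A note on Rabin's width of a
complete proof. Comput. Complexity 4, 12--36.

\bibitem[Parusi\'nski and Rond(2012)]{PR}
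Parusi\'nski, A., Rond, G., 2012. The Abhyankar--Jung theorem. J. Algebra 365,
29--41.

\bibitem[Rabin(1972)]{Rabin}
Rabin, M.O., 1972. Proving simultaneous positivity of linear forms. J. Comput.
System Sci. 6, 639--650.

\bibitem[Serre(1984)]{Serre}
Serre, J.-P., 1984. L'invariant de Witt de la forme ${\rm Tr}(x^2)$. Comment.
Math. Helv. 59, 651--676.

\bibitem[Smale(1987)]{Smale}
Smale, S., 1987. On the topology of algorithms, I. J. Complexity 3, 81--89.

\bibitem[Vassiliev(1992)]{Vassiliev}
Vassiliev, V.A., 1992. Complements of Discriminants of Smooth Maps: Topology and
Applications. Amer. Math. Soc.

\bibitem[Yang et al.(1996)]{YHZ}
Yang, L., Hou, X., Zeng, Z., 1996. A complete discrimination system for
polynomials. Sci. China Ser. E 39, 628--646.

\end{thebibliography}
\end{document}
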